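\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\e{\mathbf{e}}
\def\R{\mathbb{R}}
\def\Sn{\mathbb{S}^n}
\def\Ex{\mathbb{E}}
\def\NN{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\cL{\mathcal{L}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cZ{\mathcal{Z}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spt}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Near-Optimal Neural Network Training by Neuron Exchanges in the Reduced Parameter Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider neural networks with one hidden layer of ReLU or binary neurons in a fixed input dimension, trained by steps that change at most $r$ neurons. For every $\eps>0$ there is an $r$, independent of the width and of the target function, with the following property: a network of width $N$ that no such step improves is at least as accurate as the \emph{best} network of width $N/(1+\eps)$. From any initialization, the best step reduces the excess loss by the factor $1-1/N$. Since the hidden parameters range over a compact set, this gives a polynomial-time approximation scheme for training. The results concern the population squared loss. They cover networks without thresholds under Gaussian inputs, and networks with thresholds on a bounded domain when an arbitrarily light penalty is imposed outside the domain. We show that the descent inequality fails without this penalty.
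\end{abstract}

\section{Introduction} \label{sec:intro}

Neural networks (NNs) with a single hidden layer have served as approximation tools for more than three decades, and their density and approximation rates are well understood; see, e.g., \cite{Bach,Barron,Pinkus}. Far less is known about how to find, for a given target function, a network that is nearly the best of its size.

Such a network has the form
\begin{equation} \label{net}
\sum_{j=1}^N c_j\,\sigma(\w_j\cdot\x+b_j),\qquad \x\in\R^d,
\end{equation}
and it is trained by minimizing a non-convex squared loss $E$. For the rectified linear unit (ReLU) and the binary activation, Qin, Zhou and Xiu \cite{QZX} proved that on a bounded domain the parameters $(\w_j,b_j)$ can be confined to a compact set without loss of expressive power. Their aim was to remove poor local minima and to make training insensitive to initialization, and they gave numerical evidence for both effects. Normalization alone cannot guarantee this. For Gaussian inputs in the plane and no thresholds, there is a target with three neurons whose loss has non-global local minima at every width $N\ge3$, with or without normalized weights \cite{ZGBL}; see also \cite{SS}.

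We show that the aim is achieved once the word ``local'' is given a wider meaning. An \emph{$r$-exchange} deletes, inserts or reweights at most $r$ neurons and keeps the width at most $N$. Let $E^*$ be the infimum of the loss over networks of width at most $N/(1+\eps)$. Our main result, Theorem \ref{thm:main}, provides an $r$ that depends only on $\eps$, the dimension and the input distribution. For every target, every network $c$ of width at most $N$, and every network $c^*$ of width at most $N/(1+\eps)$, some $r$-exchange $c'$ of $c$ satisfies
\begin{equation} \label{PL}
E(c')-E(c^*)\le\Big(1-\frac1N\Big)\big(E(c)-E(c^*)\big).
\end{equation}
Hence every local minimum with respect to $r$-exchanges has loss at most $E^*$. The result also holds on grids in the reduced parameter space, where the best exchange can be found by enumeration in polynomial time. We assume nothing about the smoothness of the target, or about the signs or the separation of the neurons. The input distribution must be regular in the sense of Section \ref{sec:setup}.

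Earlier guarantees are of a different kind. The known exact algorithm for ReLU training on a finite sample is exponential in the width \cite{ABMM}. That problem is NP-hard already for $d=2$, and approximate training in fixed dimension is raised as an open question in \cite{FH}. Greedy algorithms attain optimal worst-case rates on function classes \cite{BCDD,SX}, and they have been run on grids of normalized neurons \cite{DPW}. Such rates do not compare the output with the best network for the given target. The general comparison theorems for greedy and exchange methods need a well-conditioned dictionary \cite{AS,SSZ,Tem}, whereas the restricted condition number of the dictionary of neurons is infinite. With a linear skip connection, non-global local minima with nonnegative output weights are excluded for positive planar target networks \cite{ZGBL}. We know of no earlier guarantee with width factor $1+\eps$ for general targets and a parameter space of dimension greater than one.

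The plan of analyzing local search through separators comes from geometric optimization \cite{MR}, in particular from $k$-means clustering \cite{CKM,FRS}. There a data point is served by one center. Here every neuron acts on a half-space, and large coefficients may cancel. The new ingredient is Theorem \ref{thm:split}: every network is an exact sum of networks of bounded width, with almost no increase in total width or in total squared norm. Its proof uses almost diagonal estimates in the manner of \cite{FJ} and the random-sphere separators of \cite{BH,HP}. The resulting $r$ is very large, and we make no claim of practical efficiency.

Section \ref{sec:setup} fixes the setting. Section \ref{sec:multi} decomposes a network by location and scale in the parameter space, and Section \ref{sec:split} proves the splitting theorem. The training results follow in Section \ref{sec:train}. Section \ref{sec:examples} gives examples of regular distributions and shows that regularity cannot simply be dropped.

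\section{Neuron Exchanges for NN with Single Hidden Layer} \label{sec:setup}

Put $k=1$ for the ReLU $\sigma(t)=\max(0,t)$, and $k=0$ for the binary activation $\sigma(t)=(1+\sgn t)/2$. In both cases
\begin{equation} \label{psi}
\sigma(\lambda t)=\lambda^k\sigma(t)\quad(\lambda>0),\qquad
\sigma(t)=\psi(t)+\tfrac12t^k,\qquad \psi(t):=\tfrac12t^k\sgn t .
\end{equation}
We treat two types of networks together.
\begin{itemize}
\item[(T)] With thresholds. Here $n=d\ge1$, $\z=(\x,1)$ and $\theta=(\w,b)$.
\item[(H)] Without thresholds. Here $n=d-1\ge1$, $\z=\x$ and $\theta=\w$.
\end{itemize}

\subsection{Reduced Parameter Space}

As in \cite{QZX}, scaling lets us normalize the hidden parameters. We normalize the whole vector $\theta$, so that it lies on the unit sphere $\Sn\subset\R^{n+1}$. After equal neurons are merged, a network is a finitely supported function $c:\Sn\to\R$. Its output and its width are
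\[
\NN_c(\z)=\sum_\theta c(\theta)\,\sigma(\theta\cdot\z),\qquad |c|=\#\spt c .
\]
We also regard $c$ as a discrete signed measure.

An antipodal pair $\pm\theta$ is called a \emph{site}. Sites carry the metric
\[
\dist(\theta,\theta')=\min\{\|\theta-\theta'\|_2,\ \|\theta+\theta'\|_2\},
\]
and sets of sites are identified with symmetric subsets of $\Sn$. A ball of radius $R$ contains at most $C(1+R/t)^n$ sites that are $t$-separated, that is, pairwise at distance at least $t$. We use this bound freely.

Let $\e=(0,\dots,0,1)$. A \emph{grid of mesh $h$} is an $h$-separated set of sites that contains $\pm\e$ and comes within distance $C_0h$ of every site. The constant $C_0=C_0(n)\ge1$ is fixed so that, for each integer $q\ge1$, the normalized integer points on the boundary of $[-q,q]^{n+1}$ form a grid of mesh comparable to $1/q$.

Throughout, the parameter set $\Lambda$ is either $\Sn$ or a grid. Fix a width budget $N$ and a network $c$ supported in $\Lambda$ with $|c|\le N$. An \emph{$r$-exchange} of $c$ is a network $c'$ supported in $\Lambda$ with
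\[
|c'|\le N,\qquad |c'-c|\le r .
\]

\subsection{Loss Function}

Let $p\ge0$ be a weight on $\R^d$, assumed even in case (H). For a target $f\in L^2(p\,d\x)$ the loss is
\[
E(c)=\int_{\R^d}(f-\NN_c)^2\,p\,d\x .
\]
We call $c$ \emph{$r$-stable} if no $r$-exchange of $c$ has smaller loss. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(p\,d\x)$, and abbreviate $\|c\|=\|\NN_c\|$. By \eqref{psi} and a change of variables,
\begin{equation} \label{angular}
\|c\|^2=\int_\Omega\NN_c(\omega)^2\rho(\omega)\,d\omega .
\end{equation}
Here $\Omega$ is the hemisphere $\{\omega\cdot\e>0\}$ in case (T), and $\Omega=\Sn$ in case (H). The even function $\rho$ is given by
\[
\text{(T)}\quad\rho(\pm\z/\|\z\|_2)=\|\z\|_2^{2k+d+1}p(\x),\qquad
\text{(H)}\quad\rho(\omega)=\int_0^\infty t^{2k+d-1}p(t\omega)\,dt .
\]
In view of \eqref{angular}, we use the same notation for the inner product and norm of $L^2(\Omega,\rho)$.

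\begin{definition}
Let $\kappa\ge1$. The weight $p$ is \emph{$\kappa$-regular} if $\rho_0\le\rho\le\kappa\rho_0$ almost everywhere for some continuous, strictly positive, even function $\rho_0$ on $\Sn$.
\end{definition}

The width factor $1+\eps$ in Section \ref{sec:intro} corresponds to $\kappa=1$.

\section{Multiscale Decomposition of a Network} \label{sec:multi}

Until Theorem \ref{thm:split} we assume that $\rho$ is smooth and strictly positive. Constants $C$ depend only on $n$, $k$ and $\rho$. We set
\[
\alpha=k+\tfrac12,\qquad s=\alpha+\tfrac n2,\qquad m=n+k+1 .
\]

\subsection{The Gram Operator}

A distribution on $\Sn$ is \emph{balanced} if it has the parity of $\psi$, that is, even for $k=1$ and odd for $k=0$. Let $T$ be the integral operator on $\Sn$ with kernel $\psi(\theta\cdot\omega)$, extended to distributions by duality. The pairing of distributions and test functions is denoted by $\langle\cdot,\cdot\rangle$.

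\begin{lemma} \label{lem:gram}
Every balanced $\xi\in H^{-s}(\Sn)$ satisfies $\|\xi\|_{H^{-s}}\le C\|T\xi\|$. Moreover, there are smooth kernels $G_l$, $l\ge0$, with
\begin{equation} \label{Gl}
|\nabla_\theta^i\nabla_{\theta'}^{i'}G_l(\theta,\theta')|
\le C\,2^{l(i+i'-2\alpha)}\big(1+2^l\dist(\theta,\theta')\big)^{-n-1},\qquad 0\le i,i'\le m,
\end{equation}
such that $(T\xi,T\xi')=\sum_l\langle\xi\otimes\xi',G_l\rangle$ for all balanced $\xi,\xi'$ of finite support and order at most $k$.
\end{lemma}

\begin{proof}
By the Funk--Hecke formula, $T$ multiplies spherical harmonics of degree $\ell\equiv k+1\pmod 2$ by
\begin{equation} \label{eig}
c_{n,k}\,(-1)^{(\ell-k-1)/2}\,q(\ell),\qquad
q(\ell)=\frac{\Gamma((\ell-k)/2)}{\Gamma((\ell+n+k+1)/2)},\qquad c_{n,k}\ne0;
\end{equation}
see \cite{Rubin1,Rubin2} and \cite[Appendix D]{Bach}. At these degrees $q$ does not vanish. By Stirling's series, $|q(\ell)|$ is comparable to $(1+\ell)^{-s}$, and these values extend to a real symbol $q$ of order $-s$ on $\R$. Since $(T\xi)^2$ is even, the first claim follows.

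Let $\cL=(-\Delta+(n-1)^2/4)^{1/2}-(n-1)/2$. This is a self-adjoint elliptic pseudodifferential operator of order one, and it acts as $\ell$ on harmonics of degree $\ell$. We use two standard theorems \cite[Chapters VIII and XII]{Taylor}. First, $q(\cL)$ belongs to the class $OPS^{-s}_{1,0}$. Second (Egorov's theorem), conjugation by $U=e^{i\pi\cL/2}$ preserves $OPS^0_{1,0}$. By \eqref{eig}, $T$ is a constant multiple of $Uq(\cL)$ on balanced distributions. Hence $(T\xi,T\xi')$ is a constant multiple of $\langle G\xi,\xi'\rangle$, where
\[
G=q(\cL)\,U^{-1}\rho\,U\,q(\cL)\in OPS^{-n-2\alpha}_{1,0}.
\]
A dyadic partition of the symbol in local charts writes the kernel of $G$ as a sum of kernels satisfying \eqref{Gl}; see \cite[Chapter VI, Section 4]{Stein}. The smooth part away from the diagonal is put into $G_0$. Since $2k<2\alpha$, the series converges uniformly with up to $k$ derivatives in each variable. Since $s>k+n/2$, the distributions $\xi,\xi'$ belong to $H^{-s}$, and the formula follows by mollification.
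\end{proof}

Let $\cV$ be the span of the functions $\z\mapsto(\theta\cdot\z)^k$, so that $\cV$ consists of the linear functions if $k=1$ and of the constants if $k=0$. The balanced part of a network is $c^\flat(\theta)=\frac12(c(\theta)+(-1)^{k+1}c(-\theta))$. By \eqref{psi},
\begin{equation} \label{flat}
\NN_c-Tc^\flat\in\cV,\qquad\text{and }\NN_c=Tc\text{ if $c$ is balanced.}
\end{equation}
In case (H), $\cV$ is orthogonal to $Tc^\flat$ by parity. In case (T) we have, on $\Omega$, the identity $2\psi(\e\cdot\z)=(\e\cdot\z)^k$. If $k=1$, the derivative of $2\psi(\theta\cdot\z)$ at $\theta=\e$ in a direction $\theta'\perp\e$ equals $\theta'\cdot\z$. Thus in case (T) the operator $T$ maps the balanced distributions of order at most $k$ supported at $\pm\e$ onto $\cV$.

In both cases we can therefore write, on $\Omega$,
\begin{equation} \label{rep}
\NN_c=T\xi+\Phi,\qquad \xi=c^\flat+\xi_\e,\qquad \Phi\in\cV,\qquad \|c\|^2=\|T\xi\|^2+\|\Phi\|^2 .
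\end{equation}
In case (H) we take $\xi_\e=0$. In case (T) we take $\Phi=0$, and $\xi_\e$ is balanced, of order at most $k$, and supported at $\pm\e$.

\subsection{Cells}

Fix a grid $\Lambda$ of mesh $h$. Put $t_j=2^{-j}/100$, and let $J$ be the largest integer with $t_J\ge C_1h$, where $C_1$ is chosen below. We assume that $h$ is small enough for $J\ge1$.

For $0\le j\le J$ choose a maximal $t_j$-separated set of sites $\{y_v:v\in V_j\}$, with disjoint index sets $V_j$. We call $v\in V_j$ a \emph{cell} of level $j$ and size $t_v=t_j$. Let $B_v$ and $B_v^*$ be the closed balls about $y_v$ of radii $2t_v$ and $4t_v$. Each consists of two antipodal caps. Define
\[
\|u\|_v=\max_{0\le i\le m}t_v^{\,i}\sup_{B_v}|\nabla^iu| .
\]
On each level take a smooth even partition of unity $\{\phi_v\}_{v\in V_j}$, with $\phi_v$ supported in the interior of $B_v$ and $\|\phi_v\|_v\le C$. Two cells are \emph{$A$-close} if
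\[
A^{-1}\le t_v/t_{v'}\le A,\qquad \dist(y_v,y_{v'})\le A\min(t_v,t_{v'}) .
\]
The number of cells that are $A$-close to a given one is bounded in terms of $A$ and $n$. If $A\ge6$, cells of equal or consecutive levels whose balls $B_v$ intersect are $A$-close.

Each cell has a \emph{stencil} $Y_v\subset\Lambda\cap B_v$ of at most $C$ points and a linear operator $I_v$. The function $I_vu$ is smooth on $B_v$, the operator commutes with the antipodal map, and
\begin{equation} \label{interp}
\|I_vu\|_v\le C\max_{Y_v}|u|,\qquad \|u-I_vu\|_v\le Ct_v^m\|u\|_{C^m(B_v)} .
\end{equation}
On level $0$ we take $I_v=0$. On the other levels, project one cap of $B_v$ onto its tangent plane and rescale by $1/t_v$. Fix a configuration in the unit ball of $\R^n$ that is unisolvent for polynomials of degree less than $m$. Replacing its points by nearest grid points moves them by at most $C_0/C_1$. For large $C_1$ the configuration remains unisolvent, with bounded Lagrange polynomials. Let $I_v$ be this interpolation, mirrored on the other cap. Then \eqref{interp} follows from Taylor's formula.

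Let $X$ be a set of sites of $\Lambda$, and let $\xi$ be a balanced distribution of order at most $k$ supported in $X$. A cell is \emph{active} if $B_v$ meets $X$. Put $Q_ju=\sum_{v\in V_j}\phi_vI_vu$ for $j\le J$, and $Q_{J+1}u=u$. Define balanced distributions $a_v$ by
\begin{equation} \label{av}
\langle a_v,u\rangle=\langle\xi,\phi_v(Q_{j+1}u-I_vu)\rangle,\qquad v\in V_j .
\end{equation}
Then $a_v=0$ for inactive $v$. Since $Q_0=0$, telescoping gives $\xi=\sum_va_v$.

\begin{proposition} \label{prop:diag}
There are numbers $b_v\ge0$ and a symmetric nonnegative matrix $(W_{vv'})$ with
\[
\sum_vb_v^2\le C\|T\xi\|^2,\qquad |(Ta_v,Ta_{v'})|\le W_{vv'}b_vb_{v'},\qquad \sum_{v'}W_{vv'}\le C .
\]
For each $\delta>0$ there is an $A\ge6$, independent of $\Lambda$, $X$ and $\xi$, such that for every $v$ the sum of $W_{vv'}$ over the cells $v'$ that are not $A$-close to $v$ is at most $\delta$.
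\end{proposition}

\begin{proof}
Let $b_v$ be the supremum of $t_v^\alpha\langle\xi,g\rangle$ over smooth $g$ supported in $B_v$ with $\|g\|_v\le1$. Choose $g_v$ attaining at least half of this supremum, and put
\[
F_j=\sum_{v\in V_j}b_vt_v^\alpha g_v,\qquad \beta_j^2=\sum_{v\in V_j}b_v^2 .
\]
The balls of one level have bounded overlap. Hence $\|F_j\|_{H^i}\le C2^{j(i-s)}\beta_j$ for $i=0$ and $i=m$, and by interpolation for all real $i\in[0,m]$. For $j\le j'$ this gives
\[
|(F_j,F_{j'})_{H^s}|\le\|F_j\|_{H^{s+1/2}}\|F_{j'}\|_{H^{s-1/2}}\le C2^{-(j'-j)/2}\beta_j\beta_{j'} .
\]
So $\|\sum_jF_j\|_{H^s}^2\le C\sum_vb_v^2$. Since $\sum_vb_v^2\le2\langle\xi,\sum_jF_j\rangle$, Lemma \ref{lem:gram} yields the first bound.

For $v\in V_j$, let $Y_v^*\subset B_v^*$ consist of $\pm y_v$, the stencil of $v$, the stencils of the cells of level $j+1$ whose balls meet $B_v$, and, if $j=J$, the set $X\cap B_v$. It has at most $C$ points. We claim that
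\begin{align}
|\langle a_v,u\rangle|&\le Cb_vt_v^{-\alpha}\max_{Y_v^*}\big(|u|+k\,t_v|\nabla u|\big), \label{A1}\\
|\langle a_v,u\rangle|&\le Cb_vt_v^{m-\alpha}\|u\|_{C^m(B_v^*)} . \label{A2}
\end{align}
Both bounds follow from \eqref{interp}, \eqref{av} and the definition of $b_v$, except for the term $\langle\xi,\phi_vu\rangle$ in \eqref{A1} when $j=J$. That term depends only on the $k$-jets of $u$ on $X\cap B_v$. These points are $h$-separated and $t_J<2C_1h$. So we may replace $u$ in that term by a function with the same jets whose norm $\|\cdot\|_v$ is at most $C$ times the maximum in \eqref{A1}. This proves the claim.

Apply these bounds to $G_l$ in each variable, using \eqref{A1} if $l$ is at least the level of the cell and \eqref{A2} otherwise. In the second case the last factor of \eqref{Gl} varies only by a bounded factor on $B_v^*$. For $v\in V_j$ and $v'\in V_{j'}$ we obtain the second bound, with
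\[
W_{vv'}=C\sum_{l\ge0}\frac{w(j-l)\,w(j'-l)}{(1+2^l\dist(Y_v^*,Y_{v'}^*))^{n+1}},\qquad
w(i)=2^{-|i|/2}\min(1,2^{-in}) .
\]
Here we used $\alpha-k=\frac12$ and $m-\alpha=n+\frac12$.

Fix $v$, $l$, $j'$ and an integer $i\ge0$. At most $C2^{in}\max(1,2^{(j'-l)n})$ cells $v'\in V_{j'}$ satisfy $2^i\le1+2^l\dist(Y_v^*,Y_{v'}^*)<2^{i+1}$. The corresponding terms contribute at most
\[
C\,2^{-|j-l|/2}\,2^{-|j'-l|/2}\,2^{-i}
\]
to $\sum_{v'}W_{vv'}$. This is summable over $(l,j',i)$. For large $i_0$, the terms with $\max(|j-l|,|j'-l|,i)>i_0$ contribute at most $\delta$. All other terms involve cells that are $A$-close to $v$, with $A$ depending only on $i_0$.
\end{proof}

\section{Splitting Property} \label{sec:split}

We now group the cells so that the groups barely interact and each group contains few sites. Within a group, almost all stencil points will cancel.

\subsection{Grouping the Cells}

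\begin{lemma} \label{lem:label}
Let $A\ge6$ and $\eta>0$. For every integer $K$ that is large enough in terms of $A$, $\eta$, $n$ and $k$, one can label the active cells with at most $\#X/K+1$ labels and choose a set $Z_0$ of at most $\eta\,\#X$ active cells so that:
\begin{enumerate}
\item[(a)] any two $A$-close active cells outside $Z_0$ have the same label;
\item[(b)] for each label, the balls $B_v$ of the cells $v\in V_J\setminus Z_0$ with that label together contain at most $CK$ sites of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants $C_A$ may also depend on $A$. Put $X_1=X$. As long as $\#X_i\ge K$, take a closed ball of least radius that contains at least $K$ sites of $X_i$. Let $o_i$ be its center and $R_i$ its radius. Choose $R_i'$ uniformly at random in $[R_i,2R_i]$, and remove from $X_i$ the sites within distance $R_i'$ of $o_i$ to obtain $X_{i+1}$. The process stops after $I\le\#X/K$ steps.

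The radii $R_i$ are nondecreasing. For large $K$ they are at least $t_J$, because $X$ is $h$-separated. Covering by balls of radius $R_i/2$ shows that
\begin{equation} \label{sparse}
\text{a ball of radius $\lambda R_i$, $\lambda\ge1$, contains at most $C\lambda^nK$ sites of $X_i$.}
\end{equation}

Say that a cell $v$ is \emph{under} $i$ if $t_v\le R_i$ and $\dist(y_v,o_i)\le R_i'$. The label of an active cell is the least $i$ that it is under, or $I+1$ if there is none. Say that $v$ is \emph{on the rim} of $i$ if
\[
t_v\le R_i,\qquad |\dist(y_v,o_i)-R_i'|\le2At_v .
\]
Among the active cells on the rim of $i$, let $\cU_i$ consist of those for which $B_v$ meets $X_i$. Let $\cU_i'$ consist of those for which $\dist(y_v,o_l)\le4t_v$ for some $l<i$. Put $Z_0=\bigcup_i(\cU_i\cup\cU_i')$.

Let $v$ have label $i$, and let $\theta\in X\cap B_v$ be a site removed at a step $l<i$. If $t_v\le R_l$, then $\dist(y_v,o_l)>R_l'$, because $v$ is not under $l$. Since $\dist(y_v,\theta)\le2t_v$, we obtain the two implications
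\begin{equation} \label{old}
t_v\le R_l\ \Longrightarrow\ v\in\cU_l,\qquad\quad t_v>R_l\ \Longrightarrow\ \dist(y_v,o_l)\le4t_v .
\end{equation}

To prove (a), let $v,v'$ be $A$-close active cells with labels $i<i'$. Then $v$ is under $i$ and $v'$ is not. So either $R_i<t_{v'}\le At_v$, or $\dist(y_{v'},o_i)>R_i'$. In both cases $v$ is on the rim of $i$. If $B_v$ meets $X_i$, then $v\in\cU_i$. Otherwise \eqref{old} puts $v$ in some $\cU_l$ or in $\cU_i'$. Thus $v\in Z_0$.

To prove (b), let $v\in V_J\setminus Z_0$ have label $i$. By the first implication in \eqref{old}, $X\cap B_v\subset X_i$. If $i\le I$, these sites lie within $4R_i$ of $o_i$, and \eqref{sparse} applies. If $i=I+1$, then $\#X_i<K$.

It remains to bound the expected size of $Z_0$. Condition on the steps before step $i$. A cell with $t_v\le R_i$ is on the rim of $i$ with probability at most $4At_v/R_i$, and this can happen only if $\dist(y_v,o_i)\le(2+2A)R_i$. By \eqref{sparse}, the conditional expectation of $\#\cU_i$ is at most
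\[
C_A\sum_{t_j\le R_i}\frac{t_j}{R_i}\min\Big\{K,\Big(\frac{R_i}{t_j}\Big)^n\Big\}
\le C_AK^{1-\frac1{2n}}\sum_{t_j\le R_i}\Big(\frac{t_j}{R_i}\Big)^{1/2}\le C_AK^{1-\frac1{2n}} .
\]

For the sets $\cU_i'$, we bound the sum of the conditional expectations along each run of the process. List $o_1,\dots,o_I$ in farthest-first order, so that each center is as far as possible from those listed before it. Let $g_l$ be the distance from $o_l$ to those listed before it, with $g_l=\infty$ for the first. For each $t>0$, the centers with $g_l\ge t$ are $t$-separated, and every center is within $t$ of one of them.

A cell of size $t$ that can belong to $\cU_i'$ therefore has $y_v$ within $5t$ of a center $o_l$ with $g_l\ge t$ and $\dist(o_l,o_i)\le(7+2A)R_i$. Each such center accounts for at most $C$ cells of size $t$. Summing over sizes and over $i$, we obtain the bound
\begin{equation} \label{markers}
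C_A\sum_{i,\,l:\ \dist(o_l,o_i)\le(7+2A)R_i}\min\{1,g_l/R_i\} .
\end{equation}
For fixed $i$, at most $C_A$ terms have $g_l\ge R_i$, by separation.

For the other terms, fix $l$ and $\lambda>0$, and consider the indices $i$ in \eqref{markers} with $\lambda\le R_i<2\lambda$. Let $i_0$ be the first of them. Each of these steps removes at least $K$ new sites of $X_{i_0}$ from the ball of radius $(18+4A)R_{i_0}$ about $o_l$. By \eqref{sparse} there are at most $C_A$ such indices. Summing over dyadic $\lambda$ shows that the terms with this $l$ and $R_i>g_l$ add up to at most $C_A$.

Hence \eqref{markers} is at most $C_AI$, and $\Ex\,\#Z_0\le C_AK^{-1/(2n)}\#X$. For large $K$, some run has $\#Z_0\le\eta\,\#X$.
\end{proof}

\subsection{Splitting into Networks of Bounded Width}

\begin{proposition} \label{prop:step}
For every $\delta\in(0,1)$ there is an $r$ with the following property. Every network $c$ on a grid $\Lambda$ with $|c|=M>r$ is a finite sum of networks $c_i$ on $\Lambda$ such that
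\[
\sum_i\|c_i\|^2\le(1+\delta)\|c\|^2,\qquad \sum_i|c_i|\le(1+\delta)M,\qquad \sum_{i:\,|c_i|>r}|c_i|\le\delta M .
\]
\end{proposition}

\begin{proof}
It suffices to prove the bounds with $C\delta$ in place of $\delta$. Since $r<M\le\#\Lambda$, taking $r$ large forces $h$ to be as small as we need. In particular $\Lambda$ spans $\R^{n+1}$. Because $\sigma(t)+(-1)^k\sigma(-t)=t^k$, there is a set $F\subset\Lambda$ of $2(n+1)$ points such that every element of $\cV$ is the output of a network on $F$.

Take $\xi$ and $\Phi$ from \eqref{rep}. Let $X$ consist of $\pm\e$ and the sites that meet $\spt c$, so that $\#X\le M+1$. Take $A$ from Proposition \ref{prop:diag}. Apply Lemma \ref{lem:label} with $K\ge1/\delta$ and with $\eta$ to be chosen.

\emph{Step 1: the classes.} Let $Z_{i+1}$ be the set of active cells that are $A$-close to a cell of $Z_i$. These sets increase. Hence there is an $i_1<\lceil\delta^{-2}\rceil$ with
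\begin{equation} \label{shell}
\sum_{v\in Z_{i_1+1}\setminus Z_{i_1}}b_v^2\le\delta^2\sum_vb_v^2 .
\end{equation}
Put $\cZ=Z_{i_1+1}$. Its size is at most $\#Z_0$ times a number that depends only on $A$, $\delta$ and $n$. We choose $\eta$ so that $\#\cZ\le\delta M$.

Partition the active cells into the class $\cA_0=\cZ$ and the classes $\cA_i$, $i\ge1$, of cells outside $\cZ$ with label $i$. Put $\xi_i=\sum_{v\in\cA_i}a_v$, so that $\xi=\sum_i\xi_i$.

\emph{Step 2: the norms.} Consider two $A$-close cells in different classes. By Lemma \ref{lem:label}(a), one of them lies in $\cZ$. It does not lie in $Z_{i_1}$, since the other cell is outside $\cZ$. The matrix $W$ has operator norm at most $C$ by the Schur test. So by \eqref{shell}, these pairs contribute at most $C\delta\sum_vb_v^2$ to $\sum W_{vv'}b_vb_{v'}$. The pairs that are not $A$-close contribute at most $\delta\sum_vb_v^2$, again by the Schur test. Expanding $\|T\xi\|^2$ and using Proposition \ref{prop:diag}, we get
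\begin{equation} \label{energy}
\sum_{i\ge0}\|T\xi_i\|^2\le(1+C\delta)\|T\xi\|^2 .
\end{equation}

\emph{Step 3: the supports.} Let $\chi_i=\sum_{v\in\cA_i\cap V_J}\phi_v$. Sum \eqref{av} over $\cA_i$ and insert the partitions of unity. This gives $\xi_i=\chi_i\xi+\pi_i$, where
\[
\langle\pi_i,u\rangle=\sum_{j=1}^J\ \sum_{v'\in V_{j-1}}\ \sum_{v\in V_j}
\big(1_{\cA_i}(v')-1_{\cA_i}(v)\big)\,\langle\xi,\phi_{v'}\phi_vI_vu\rangle .
\]
A pair $(v',v)$ contributes only if both cells are active, their balls intersect, and their classes differ. One of them then lies in $\cZ$, so there are at most $C\#\cZ$ such pairs. Each contributes a balanced measure on the stencil $Y_v$ to two of the $\pi_i$. Thus the $\pi_i$ are balanced networks on $\Lambda$, and $\sum_i|\pi_i|\le C\delta M$. Since $\sum_i\chi_i=1$ near $X$, we also have $\sum_i\pi_i=0$.

The cells of level $J$ whose balls contain a given site are pairwise $A$-close. So at each site of $X$, at most one $\chi_i$ with $i\ge1$ is nonzero. Together with Lemma \ref{lem:label}(b) this gives
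\[
\sum_{i\ge1}|\chi_ic|\le M,\qquad |\chi_ic|\le CK\quad(i\ge1) .
\]
Also $|\chi_0c|\le C\#\cZ\le C\delta M$, because a ball of level $J$ contains at most $C$ grid points.

\emph{Step 4: the networks.} The function $\chi_i$ is even, and $T(\chi_i\xi_\e)\in\cV$ on $\Omega$. By \eqref{flat}, the output of $\chi_ic+\pi_i$ differs from $T\xi_i$ by an element of $\cV$. Choose a network $\nu_i$ on $F$ so that
\[
c_i=\chi_ic+\pi_i+\nu_i
\]
has output $T\xi_i$ on $\Omega$. Add one last network $c-\sum_ic_i=-\sum_i\nu_i$. It is supported in $F$, and its output on $\Omega$ is $\Phi$.

The norm bound now follows from \eqref{rep} and \eqref{energy}. The total width is at most $M+C\delta M+C(M/K+1)$, which is at most $(1+C\delta)M$ if $r\ge1/\delta$. Finally, $|c_0|\le C\delta M$, and $|c_i|\le CK+|\pi_i|$ for $i\ge1$. If $r\ge2CK$, each $c_i$ with $i\ge1$ and $|c_i|>r$ satisfies $|c_i|\le2|\pi_i|$. This gives the last bound.
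\end{proof}

We now drop the assumption that $\rho$ is smooth.

\begin{theorem} \label{thm:split}
Let $p$ be $\kappa$-regular and let $\eps\in(0,1)$. There is an $r_0$, depending only on $d$, $k$, $p$ and $\eps$, such that the following holds for $\Lambda=\Sn$ and for every grid $\Lambda$. Each network $c$ on $\Lambda$ is a finite sum of networks $c_i$ on $\Lambda$ with
\[
|c_i|\le r_0,\qquad \sum_i|c_i|\le(1+\eps)|c|,\qquad \sum_i\|c_i\|^2\le(\kappa+\eps)\|c\|^2 .
\]
\end{theorem}

\begin{proof}
Any finite set of sites, together with $\pm\e$, extends to a maximal $h$-separated set for small $h$, and such a set is a grid. So it suffices to treat grids.

Suppose first that $\rho$ is smooth and strictly positive, and take $\kappa=1$. Let $r_0$ be given by Proposition \ref{prop:step} with $\delta=\eps/5$. We use induction on $M=|c|$, the case $M\le r_0$ being trivial. For $M>r_0$, apply Proposition \ref{prop:step}. Each piece $c_i$ of width greater than $r_0$ has width at most $\delta M<M$. Split it by the induction hypothesis, and then replace each resulting network $a$ by two copies of $a/2$. The networks obtained from $c_i$ have total squared norm at most $\frac12(1+\eps)\|c_i\|^2\le\|c_i\|^2$ and total width at most $4|c_i|$. Altogether the squared norms add up to at most $(1+\delta)\|c\|^2$, and the widths to at most $(1+5\delta)M$. This closes the induction.

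In general, choose $\eps'\in(0,\eps]$ with $(1+\eps')^2\kappa\le\kappa+\eps$. There is a smooth, strictly positive, even $\rho_1$ with $\rho_1\le\rho\le(1+\eps')\kappa\rho_1$ almost everywhere. Split $c$ with respect to $\rho_1$ and $\eps'$, and compare the two norms.
\end{proof}

\section{Training by Neuron Exchanges} \label{sec:train}

\subsection{Descent Property}

We apply Theorem \ref{thm:split} to the difference between a competitor and the current network, and add a few randomly chosen pieces. A piece added in full frees neurons, while a piece added in part has a smaller quadratic cost. A similar balance gives the quadratic dependence on the condition number in \cite{SSZ}.

\begin{theorem} \label{thm:main}
Let $p$ be $\kappa$-regular and let $\gamma>(2\kappa-1)^2$. In particular, any $\gamma>1$ is allowed if $\kappa=1$. There is an $r$, depending only on $d$, $k$, $p$ and $\gamma$, with the following property. Let $\Lambda$ be $\Sn$ or a grid, let $f\in L^2(p\,d\x)$ and $N\ge1$, and let $c,c^*$ be networks on $\Lambda$ with $|c|\le N$ and $|c^*|\le N/\gamma$. Then some $r$-exchange $c'$ of $c$ satisfies
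\[
E(c')-E(c^*)\le\Big(1-\frac1N\Big)\big(E(c)-E(c^*)\big) .
\]
\end{theorem}

\begin{proof}
If $E(c)\le E(c^*)$, take $c'=c$. So let $E(c)>E(c^*)$. We may assume that $N$ exceeds any given constant $N_0$, since otherwise $c'=c^*$ is a $2N_0$-exchange.

Choose a rational $\mu>\kappa$ with $\gamma_0:=(2\mu-1)^2<\gamma$. Put $t=1/(2\mu)$, $q_1=1/(2\mu-1)$ and $q_2=4\mu(\mu-1)q_1$. Then
\begin{equation} \label{qs}
q_1+tq_2=1,\qquad q_1+t^2q_2=1/\mu,\qquad q_1+q_2=\gamma_0q_1 .
\end{equation}
Let $Q$ be a positive integer such that $Qq_1$ and $Qq_2$ are integers. Fix $\eps\in(0,1)$ with
\[
\kappa+\eps<\mu,\qquad \gamma_0/\gamma+2(\gamma_0+1)\eps\le1-\eps .
\]
Split $g=c^*-c$ into nonzero pieces $g_i$ by Theorem \ref{thm:split}. Since $|g|\le2N$, there are at most $4N$ pieces.

Let $u_i$ be the number of points of $\spt g_i$ outside $\spt c$. Let $w_i$ be the number of points of $\spt c\setminus\spt c^*$ that lie in the support of $g_i$ and of no other piece. At these points $c+g_i=0$. Every point of $\spt g$ lies in the support of some piece, and $\sum_i|g_i|\le|g|+2\eps N$. With $S=\#(\spt c\cap\spt c^*)$, it follows that
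\[
\sum_iu_i\le|c^*|-S+2\eps N,\qquad \sum_iw_i\ge|c|-S-2\eps N .
\]
Since $\gamma_0\ge1$, we conclude that
\begin{equation} \label{count}
\sum_i(\gamma_0u_i-w_i)\le(1-\eps)N-|c| .
\end{equation}

Let $L\ge2$ be an integer with $L\ge Q(q_1+q_2)$, and put $\beta=Q/L$. Arrange the pieces in blocks of $L$ pieces with equal $(u_i,w_i)$. At most $(r_0+1)^2$ blocks are incomplete, and we fill them with zero networks. In each block, independently, assign by a uniformly random permutation the multiplier $\lambda_i=1$ to $Qq_1$ members, $\lambda_i=t$ to $Qq_2$ members, and $\lambda_i=0$ to the rest. Put $a=\sum_i\lambda_ig_i$.

\emph{Width.} A piece with $\lambda_i\ne0$ creates at most $u_i$ neurons, and a piece with $\lambda_i=1$ deletes at least $w_i$. By \eqref{qs}, a complete block increases the width by at most $\beta q_1\sum(\gamma_0u_i-w_i)$, the sum being over the block. An incomplete block exceeds this bound by at most $2Q(q_1+q_2)r_0$. Hence, by \eqref{count} and $\beta q_1\le1$, every outcome satisfies
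\[
|c+a|\le|c|+\beta q_1\big((1-\eps)N-|c|\big)+C_2\le N-\beta q_1\eps N+C_2,
\]
where $C_2\ge1$ does not depend on $L$ or $N$.

Take $C_3=C_2/(q_1\eps)$ and $L=\lfloor N/C_3\rfloor$, which is admissible for large $N$. Then $\beta\ge C_3/N\ge1/N$ and $|c+a|\le N$. For large $N$ there are at most $8C_3+(r_0+1)^2$ blocks, and each contributes at most $Q(q_1+q_2)r_0$ points to $\spt a$. So $c+a$ is always an $r$-exchange of $c$, for a constant $r$.

\emph{Loss.} By \eqref{qs}, each $\lambda_i$ has mean $\beta$ and variance $V\le\beta/\mu$. The multipliers in a block have a constant sum, so two of them have covariance $-V/(L-1)$. The variance of $\sum\lambda_ig_i$ over one block is therefore
\[
\frac{LV}{L-1}\sum\|g_i\|^2-\frac V{L-1}\Big\|\sum g_i\Big\|^2 .
\]
Thus $\Ex\,a=\beta g$, and
\[
\Ex\|a\|^2\le\Big(\beta+\frac L{L-1}\cdot\frac{\kappa+\eps}{\mu}\Big)\beta\|g\|^2\le\beta\|g\|^2
\]
for large $N$. Consequently
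\begin{align*}
\Ex\,E(c+a)&\le E(c)-2\beta\,(f-\NN_c,\NN_g)+\beta\|g\|^2\\
&=E(c)-\beta\big(E(c)-E(c^*)\big) .
\end{align*}
Some outcome $c'=c+a$ has loss at most this mean. Since $\beta\ge1/N$, the theorem follows.
\end{proof}

\begin{corollary} \label{cor:stable}
In the setting of Theorem \ref{thm:main}, every $r$-stable network $c$ satisfies
\[
E(c)\le\inf\{E(c^*):\ \spt c^*\subset\Lambda,\ |c^*|\le N/\gamma\} .
\]
In particular, if $f$ is the output of a network on $\Lambda$ of width at most $N/\gamma$, then every $r$-stable network has zero loss.
\end{corollary}

\begin{proof}
If $E(c)>E(c^*)$, Theorem \ref{thm:main} gives an $r$-exchange with smaller loss.
\end{proof}

\subsection{Polynomial-Time Training}

The number $r$ does not depend on the mesh. We may therefore refine the grid until it represents the whole reduced parameter space.

\begin{corollary} \label{cor:ptas}
Let $p$, $\gamma$ and $r$ be as in Theorem \ref{thm:main}. Let $\|f\|\le1$, $B\ge1$ and $0<\tau<1$. There is a grid $\Lambda$ of at most $C(B/\tau)^{2n}$ points on which $\lceil N\log(2/\tau)\rceil$ successive best $r$-exchanges, started at the zero network, produce a network $c$ with $|c|\le N$ and
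\begin{equation} \label{ptas}
E(c)\le\inf\Big\{E(c^*):\ |c^*|\le N/\gamma,\ \sum_{\theta\in\Sn}|c^*(\theta)|\le B\Big\}+\tau .
\end{equation}
Given the inner products among $f$ and the neurons of $\Lambda$, each exchange takes $O(N(\#\Lambda)^r)$ arithmetic operations.

Suppose further that $p$ is a probability density, that only the inner products among the neurons are given, and that we observe independent samples $(\x,y)$ with $\x\sim p$, $|y|\le1$ and $\Ex[y\,|\,\x]=f(\x)$. Then $C\#\Lambda/\tau^2$ samples suffice to obtain \eqref{ptas}, with $3\tau$ in place of $\tau$, with probability at least $0.99$.
\end{corollary}

\begin{proof}
Since the zero network competes, we need only consider $c^*$ with $E(c^*)\le1$. As $\rho$ is bounded, the outputs of neurons $\theta$ and $\theta'$ differ in norm by at most $C\|\theta-\theta'\|_2^{1/2}$. Move each neuron of $c^*$ to a nearest grid point, and call the result $\tilde c$. Then $\|\tilde c-c^*\|\le CBh^{1/2}$. If $h$ is a small multiple of $(\tau/B)^2$, then $E(\tilde c)\le E(c^*)+\tau/2$. By Theorem \ref{thm:main}, after $j$ best exchanges we have $E(c)-E(\tilde c)\le e^{-j/N}\|f\|^2$. This proves \eqref{ptas}.

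To find a best exchange, enumerate the sets of at most $r$ grid points on which $c$ may change, and their subsets on which $c'$ is to vanish. For each choice that respects the width budget, solve a least squares problem in at most $r$ unknowns.

For the last statement, let $\Pi f$ be the orthogonal projection of $f$ onto the span of the grid neurons. Estimate its coefficients in an orthonormal basis $\{\varphi_i\}$ by the sample means of $y\varphi_i(\x)$, and call the resulting function $\hat f$. Each $y\varphi_i(\x)$ has variance at most one. By Markov's inequality, $\|\hat f-\Pi f\|\le\tau/14$ with probability at least $0.99$.

Run the algorithm with the loss $\hat E$ of the target $\hat f$. Then $\hat E(c)-\hat E(\tilde c)\le\tau$, $\|c\|\le4$ and $\|\tilde c\|\le3$. Hence
\[
E(c)-E(\tilde c)=\hat E(c)-\hat E(\tilde c)+2(\hat f-\Pi f,\NN_{c-\tilde c})\le2\tau,
\]
which proves the claim.
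\end{proof}

\section{Examples} \label{sec:examples}

\subsection{Regular Weights}

The following weights are $1$-regular, so Section \ref{sec:train} applies to them with $\gamma=1+\eps$ for every $\eps>0$.
\begin{enumerate}
\item Without thresholds: every nondegenerate centered Gaussian density. This includes the models in \cite{SS,ZGBL}, which have non-global local minima in the ordinary sense.
\item Without thresholds: the uniform density on a convex body symmetric about the origin, such as a cube or a ball. Here $\rho$ is a multiple of a power of the radial function of the body.
\item With thresholds: every continuous strictly positive weight that equals a multiple of $(1+\|\x\|_2^2)^{-k-(d+1)/2}$ outside a bounded set. Here $\rho$ is constant near the equator.
\end{enumerate}
The third example covers approximation on a compact domain $D$, the setting of \cite{QZX}. Take $p=1$ on $D$ and extend $f$ by zero. Then
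\[
E(c)=\int_D(f-\NN_c)^2\,d\x+\int_{\R^d\setminus D}\NN_c^2\,p\,d\x .
\]
The total weight $\int_{\R^d\setminus D}\|\z\|_2^{2k}p\,d\x$ of the penalty can be made as small as we wish. The number $r$ depends on this choice.

\subsection{Bounded Domains without Penalty}

The penalty cannot be omitted from Theorem \ref{thm:main}. In this subsection we consider the ReLU with thresholds, and $\Lambda=\Sn$. Let $D_R$ be the open ball of radius $R$ about the origin in $\R^d$. The hyperplane of $\theta=(\w,b)$ is $\{\x:\w\cdot\x+b=0\}$.

\begin{lemma} \label{lem:obs}
Let $u\in C^\infty(\Sn)$ be even, and let it vanish at every $\theta$ whose hyperplane misses $D_1$. For each $r$ there is a $C_r$ such that $|\langle a,u\rangle|\le C_r\|\NN_a\|_{L^2(D_2)}$ whenever $|a|\le r$.
\end{lemma}

\begin{proof}
Otherwise there are networks $a_i$ with $|a_i|\le r$, $\langle a_i,u\rangle=1$ and $\NN_{a_i}\to0$ in $L^2(D_2)$. We may assume that their support points converge. Choose $R\in(1,2)$ so that no limiting hyperplane is tangent to $\partial D_R$. Delete the neurons whose limiting hyperplanes miss $D_R$, and take even parts. For large $i$ this gives even measures $\mu_i$ with at most $2r$ atoms such that $\langle\mu_i,u\rangle=1$ and $T\mu_i-\NN_{a_i}$ is affine on $D_R$. Here functions on $\Sn$ are extended homogeneously with degree one.

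Let $M_i$ be the largest absolute value of a moment of $\mu_i$ of degree less than $2r$. Kergin interpolation \cite{Mic} matches a smooth function $g$, at any $2r$ points of the unit ball, by a polynomial of degree less than $2r$ whose coefficients are at most $C_r\|g\|_{C^{2r}}$. Hence $|\langle\mu_i,g\rangle|\le C_rM_i\|g\|_{C^{2r}}$. Taking $g=u$ shows that $M_i$ is bounded away from zero. A subsequence of $\mu_i/M_i$ therefore converges to an even distribution $\zeta$, and $\zeta\ne0$ because one of its moments is $\pm1$. It is supported at finitely many sites $\pm\theta_j$ whose hyperplanes meet $D_R$, and $T\zeta$ is affine on $D_R$.

The contribution of $\pm\theta_j$ to $T\zeta$ is a finite sum
\[
P(\z)\sgn(\theta_j\cdot\z)+\sum_lP_l(\z')\,\delta^{(l)}(\theta_j\cdot\z),
\]
where $\z'$ is the component of $\z$ orthogonal to $\theta_j$, $P$ and $P_l$ are polynomials, and $\delta$ is the Dirac distribution. The hyperplane of $\theta_j$ has a point in $D_R$ that lies on none of the other hyperplanes. Near that point the contribution is smooth, which forces $P$ and all $P_l$ to vanish. So $T\zeta=0$, and $\zeta=0$ by \eqref{eig}. This is a contradiction.
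\end{proof}

\begin{proposition}
Let $d\ge2$, let $p$ be the indicator function of a nonempty bounded open set $D$, and let $f=0$ and $c^*=0$. For every $r$ and all large $N$, there is a network $c$ with $|c|\le N$ for which no $r$-exchange satisfies \eqref{PL}.
\end{proposition}

\begin{proof}
After a translation and a dilation, $D_2\subset D\subset D_R$ for some $R$. Let $\varphi$ be the piecewise linear interpolant of $t^2$ on $\lfloor(N-2)/4\rfloor$ equal subintervals of $[-2R,2R]$. On $D$, the function
\[
2\varphi(x_1)+2\varphi(x_2)-\varphi(x_1+x_2)-\varphi(x_1-x_2)
\]
is the output of a network $c_0$ with $|c_0|\le N$. Its affine part is supplied by two neurons whose hyperplanes miss $D_R$. By the parallelogram identity, $\|c_0\|\le CN^{-2}$.

Let $u\ge0$ be smooth and even, supported in a small neighborhood of the site $\pm(1,0,\dots,0)$, and equal to one near that site. Only the neurons of $2\varphi(x_1)$ contribute to $\langle c_0,u\rangle$. Their coefficients are positive and of order $1/N$, and $u=1$ at a fixed fraction of them. So $\langle c_0,u\rangle$ is bounded below by a positive constant for large $N$.

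Suppose that every network of width at most $N$ has an $r$-exchange satisfying \eqref{PL}. Iterating from $c_0$ gives networks $c_j$ with $\|c_j\|\le(1-1/N)^{j/2}\|c_0\|$. Lemma \ref{lem:obs}, with $N$ in place of $r$, shows that $\langle c_j,u\rangle\to0$. Applying the lemma to the increments, we get
\[
\langle c_0,u\rangle\le C_r\sum_{j\ge0}\|c_{j+1}-c_j\|\le4C_rN\|c_0\|\le4C_rC/N .
\]
This is false for large $N$.
\end{proof}

\section{Summary} \label{sec:summary}

We studied networks with one hidden layer of ReLU or binary neurons, in fixed dimension and under a regular input distribution. Every such network splits into networks of bounded width with almost no increase in total width or total squared norm. As a result, exchanging a bounded number of neurons is enough to escape every local minimum that is worse than the best network of slightly smaller width. The excess loss decreases geometrically from any initialization, and the compactness of the reduced parameter space turns the procedure into a polynomial-time approximation scheme. We have not determined how small $r$ can be, whether Corollary \ref{cor:stable} survives on bounded domains without a penalty, or whether similar results hold for several hidden layers.

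\begin{thebibliography}{99}

\bibitem{ABMM} R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, \emph{Understanding deep neural networks with rectified linear units}, ICLR, 2018.

\bibitem{AS} K. Axiotis and M. Sviridenko, \emph{Sparse convex optimization via adaptively regularized hard thresholding}, arXiv:2006.14571, 2020.

\bibitem{Bach} F. Bach, \emph{Breaking the curse of dimensionality with convex neural networks}, J. Mach. Learn. Res., 18 (2017).

\bibitem{Barron} A. R. Barron, \emph{Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory, 39 (1993).

\bibitem{BCDD} A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore, \emph{Approximation and learning by greedy algorithms}, Ann. Statist., 36 (2008).

\bibitem{BH} V. Bhattiprolu and S. Har-Peled, \emph{Separating a Voronoi diagram via local search}, Symposium on Computational Geometry, 2016.

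\bibitem{CKM} V. Cohen-Addad, P. N. Klein, and C. Mathieu, \emph{Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics}, SIAM J. Comput., 48 (2019).

\bibitem{DPW} A. Dereventsov, A. Petrosyan, and C. Webster, \emph{Greedy shallow networks: an approach for constructing and training neural networks}, arXiv:1905.10409, 2019.

\bibitem{FJ} M. Frazier and B. Jawerth, \emph{A discrete transform and decompositions of distribution spaces}, J. Funct. Anal., 93 (1990).

\bibitem{FRS} Z. Friggstad, M. Rezapour, and M. R. Salavatipour, \emph{Local search yields a PTAS for $k$-means in doubling metrics}, SIAM J. Comput., 48 (2019).

\bibitem{FH} V. Froese and C. Hertrich, \emph{Training neural networks is NP-hard in fixed dimension}, NeurIPS, 2023; arXiv:2303.17045.

\bibitem{HP} S. Har-Peled, \emph{A simple proof of the existence of a planar separator}, arXiv:1105.0103, 2011.

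\bibitem{Mic} C. A. Micchelli, \emph{A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines and Lagrange interpolation}, Rocky Mountain J. Math., 10 (1980).

\bibitem{MR} N. H. Mustafa and S. Ray, \emph{Improved results on geometric hitting set problems}, Discrete Comput. Geom., 44 (2010).

\bibitem{Pinkus} A. Pinkus, \emph{Approximation theory of the MLP model in neural networks}, Acta Numer., 8 (1999).

\bibitem{QZX} T. Qin, L. Zhou, and D. Xiu, \emph{Reducing parameter space for neural network training}, arXiv:1805.08340, 2018.

\bibitem{Rubin1} B. Rubin, \emph{Inversion of fractional integrals related to the spherical Radon transform}, J. Funct. Anal., 157 (1998).

\bibitem{Rubin2} B. Rubin, \emph{Inversion and characterization of the hemispherical transform}, J. Anal. Math., 77 (1999).

\bibitem{SS} I. Safran and O. Shamir, \emph{Spurious local minima are common in two-layer ReLU neural networks}, ICML, 2018.

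\bibitem{SSZ} S. Shalev-Shwartz, N. Srebro, and T. Zhang, \emph{Trading accuracy for sparsity in optimization problems with sparsity constraints}, SIAM J. Optim., 20 (2010).

\bibitem{SX} J. W. Siegel and J. Xu, \emph{Optimal convergence rates for the orthogonal greedy algorithm}, IEEE Trans. Inform. Theory, 68 (2022).

\bibitem{Stein} E. M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.

\bibitem{Taylor} M. E. Taylor, \emph{Pseudodifferential Operators}, Princeton University Press, 1981.

\bibitem{Tem} V. N. Temlyakov, \emph{Sparse approximation and recovery by greedy algorithms in Banach spaces}, Forum Math. Sigma, 2 (2014).

\bibitem{ZGBL} J. P. Zimmermann, M. Grillo, A. Balakin, and G. Loho, \emph{Removing spurious minima for planar features by skip connections}, arXiv:2610.01728, 2026.

\end{thebibliography}

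\end{document}
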